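# Online Decision-Making with a Linear Decision Boundary and No Reward Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for high-dimensional contextual bandits usually rely on a correct regression model for the rewards. We study two arms with bounded rewards when only the optimal *decision rule* is modeled: it is a linear threshold of $s$ out of $d$ covariates, with a known normalization. We assume a margin condition with exponent $\alpha>0$, and i.i.d. light-tailed covariates that are well spread near candidate boundaries. With $D=\min\{s^2,d\}$, we give a polynomial-time policy that makes $\tilde O(D^{\alpha/(2+\alpha)}T^{2/(2+\alpha)})$ incorrect decisions in $T$ rounds, without knowing $\alpha$. For $\alpha=1$ and a treatment effect that vanishes linearly at the boundary, its regret is $\tilde O(D^{2/3}T^{1/3})$. Up to logarithms, both bounds are minimax optimal in $T$, and also in $d$ when $s=d$. When the effect may jump at the boundary and $s$ is a power of $T$, our regret exponent is optimal among statistical-query policies. As a consequence, homogeneous halfspaces with Tsybakov noise and isotropic log-concave covariates can be estimated in polynomial time with nearly minimax sample and label complexity, for every noise exponent. The key step is a quadratic modification of the perceptron gain that is exactly zero at the learner's own iterate.

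*Key words:* contextual bandits, high-dimensional statistics, model misspecification, margin condition, Tsybakov noise, maximum score estimation

## 1. Introduction

Suppose a physician must choose one of two treatments for each arriving patient, using a long vector of clinical and genetic covariates. Bastani and Bayati (2015) showed that this problem can be solved efficiently, with regret polylogarithmic in the horizon $T$ and the dimension $d$. Their LASSO Bandit requires the expected reward of each treatment to be a sparse linear function of the covariates.

Their warfarin case study suggests a different model. The evidence they cite for linearity is that a linear model predicts a patient's *optimal dose* well. This is evidence about where the best decision changes. It does not make the reward of a given dose linear. They also score policies by the fraction of patients dosed correctly, which depends only on the decision boundary. We therefore ask what can be achieved efficiently if only the boundary is linear.

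Let $\tau(x)$ be the difference between the two expected rewards at covariates $x$. We assume

$$\operatorname{sign}\tau(x)=\operatorname{sign}(x^\top\beta)$$

for a sparse $\beta$. We keep the margin condition $\Pr[|\tau(X)|\le u]\le C_0u^\alpha$, which Bastani and Bayati use with $\alpha=1$. The baseline reward and the size of $\tau$ may depend on all $d$ covariates, and need not be continuous.

The main obstacle is computational. Regression is inconsistent in this model, and maximizing empirical reward over linear rules is NP-hard in general. Even with full feedback, the model contains the problem of learning halfspaces with Tsybakov noise. There, the known polynomial-time algorithms are polynomially slower than the minimax rate.

We give a polynomial-time algorithm, the Boundary Bandit, that learns the boundary with the minimax exponent for every $\alpha>0$. It needs light-tailed covariates that are well spread near candidate boundaries, and a known normalization of $\beta$ (§4.1). Table 1 summarizes the results, with $D=\min\{s^2,d\}$ and logarithms omitted.

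**Table 1. Guarantees for $\alpha=1$ under Assumptions 1–3**

| Criterion | Boundary Bandit | Lower bound |
|---|---|---|
| Incorrect decisions | $D^{1/3}T^{2/3}$ | $s^{1/3}T^{2/3}$, all policies |
| Regret, if $\lvert\tau(x)\rvert\le C_1\lvert x^\top\beta\rvert$ | $D^{2/3}T^{1/3}$ | $s^{2/3}T^{1/3}$, all policies |
| Regret, with no such condition | $D^{1/3}T^{2/3}$ | $T^{2/3}$, statistical-query policies, $s\ge T^{\Omega(1)}$ |

Thus polylogarithmic dependence on $d$ and polynomial running time both survive without a reward model, while logarithmic regret in $T$ does not. In the sparse regime a gap between $s^2$ and $s$ remains, and we do not close it.

### 1.1. Related Literature

Polylogarithmic regret under a margin condition is established for linear rewards by Goldenshluger and Zeevi (2013), Bastani and Bayati (2015), Li et al. (2021) and Lee et al. (2025). Arya and Ong (2026) learn the boundary directly in single-index bandits with Gaussian contexts, where rewards pass through a differentiable link. Policy-based methods such as that of Agarwal et al. (2014) need no reward model, but they call an optimization oracle that is intractable for linear rules.

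Offline, our sign restriction is that of the maximum score model (Manski 1975), whose cube-root rate is due to Kim and Pollard (1990). Mukherjee et al. (2021) obtain nearly minimax rates in growing dimension under a margin condition, using estimators defined by combinatorial optimization. Our Theorem 2 is a lower bound of the same standard type.

The closest work is on efficient learning of halfspaces under log-concave and similar distributions. When $|\tau|$ is bounded away from zero, nearly optimal algorithms are known, including sparse ones (Zhang et al. 2020). Under the margin condition of Tsybakov (2004), Diakonikolas et al. (2021) gave the first polynomial-time algorithm. In our parameterization, the best guarantees that we know of for reaching error $\varepsilon$ are as follows.

| Work | Range | Labels |
|---|---|---|
| Diakonikolas et al. (2021) | $\alpha>0$ | $(d/\varepsilon)^{O(1+1/\alpha)}$ |
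| Zhang and Li (2021) | $\alpha>1$ | $\tilde O(d\,\varepsilon^{-2/(\alpha-1)})$ |
| Li and Zhang (2024) | $\alpha>1/2$ | $\tilde O(d\,\varepsilon^{-(8+2\alpha)/(2\alpha-1)})$ |
| Corollary 1 | $\alpha>0$ | $\tilde O(d\,\varepsilon^{-2/\alpha})$ |

At $\alpha=1$, we reduce the last of the earlier bounds from $d\varepsilon^{-10}$ to $d\varepsilon^{-2}$, which is optimal for estimating $\beta$ up to logarithms. Zhang and Li also obtain sharper bounds under a pointwise lower bound on $|\tau|$, which we do not assume.

We borrow several ideas. Sampling near the current boundary and halving a radius come from margin-based active learning (Balcan et al. 2007). Zhang et al. (2020) combine this with mirror descent and hard thresholding. Chen et al. (2020) and Diakonikolas et al. (2021) exploit the fact that the true halfspace remains correlated with the labels under every nonnegative reweighting. Our semidefinite relaxation follows d'Aspremont et al. (2007). Our statistical-query bound uses the moment matching of Diakonikolas et al. (2017), and hides a biased halfspace in a thin band in the spirit of Diakonikolas et al. (2022). To our knowledge, the gain in Lemma 1 is new. It removes the need to search for a reweighting.

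*Structure of the Paper:* §2 sets up the model and §3 presents the algorithm. §4 gives the assumptions, the results and the key steps. §5 lists open questions. The Appendix contains the remaining proofs.

## 2. Problem Formulation

The arms are $+1$ and $-1$. The triples $(X_t,y_t(+1),y_t(-1))\in\mathbb R^d\times[0,1]^2$, $t=1,\dots,T$, are i.i.d., and $d,T\ge2$. At time $t$ the decision-maker sees $X_t$, chooses an arm $A_t$, and observes only $y_t(A_t)$.

The treatment effect is $\tau(x)=\mathbb E[y(+1)-y(-1)\mid X=x]$. We measure the expected number of incorrect decisions and the expected regret:

$$\mathrm{Err}_T=\sum_{t=1}^T\Pr[A_t\tau(X_t)<0],\qquad R_T=\sum_{t=1}^T\mathbb E\big[|\tau(X_t)|\,\mathbf 1\{A_t\tau(X_t)<0\}\big].$$

An *experiment* is a round in which $A_t$ is chosen by a fair coin. It yields

$$Y_t=A_t\,(2y_t(A_t)-1)\in[-1,1],\qquad \mathbb E[Y_t\mid X_t]=\tau(X_t).$$

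For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_p$ is the entrywise $\ell_p$ norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The notation $\tilde O$ hides powers of logarithms and the constants in §4.1.

## 3. Algorithm

The inputs are the horizon $T$, a confidence level $\delta\le1/2$, and the quantities $s,g,b,\kappa$ of §4.1. Here $g^\top\beta=1$ fixes the scale of $\beta$, $b$ bounds its norm, and $\kappa$ describes the covariates. Set

$$D=\min\{s^2,d\},\qquad L=c_0\,(b/\kappa)\log(dT/\delta),$$

where $c_0$ is a sufficiently large absolute constant.

The algorithm runs a sequence of *trials*. A trial has an $s$-sparse center $w^\circ$, a radius $r$ and a budget $\nu$. Its goal is to estimate $v^*=(\beta-w^\circ)/r$ to constant accuracy.

### 3.1. Boundary Estimation

We maintain a moment matrix, indexed by $0,\dots,d$:

$$M=\begin{pmatrix}1&m^\top\\ m&S\end{pmatrix},\qquad V=S-mm^\top .$$

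One may think of $m$ as an estimate of $v^*$ and of $V$ as its uncertainty. With $\bar g=(g^\top w^\circ-1,\ rg)$, the matrix ranges over the convex set

$$\mathcal K=\{M\succeq0:\ M_{00}=1,\ \operatorname{tr}S\le1,\ \|M\|_1\le6s,\ M\bar g=0\}.$$

Every $M\in\mathcal K$ has $V\succeq0$ and $\|m\|_2\le1$. Expanding $\bar g^\top M\bar g=0$ shows that $g^\top(w^\circ+rm)=1$ and $Vg=0$. If $\|v^*\|_2\le1$, then $M^*=(1,v^*)(1,v^*)^\top$ lies in $\mathcal K$, because $v^*$ is $2s$-sparse and $(1+\sqrt{2s})^2<5.9s$.

Given the iterate $M_t$, put $w_t=w^\circ+rm_t$ and

$$u_t=X_t^\top w_t/r,\qquad q_t=X_t^\top V_tX_t .$$

We experiment when the patient is close to the current boundary relative to its uncertainty, namely on the event

$$Q_t=\big\{q_t>0,\ \ |u_t|\le q_t/(4L),\ \ \|X_t\|_\infty\le L,\ \ X_t^\top S_tX_t\le L^2\big\}.$$

On $Q_t$, let $\rho_t=u_t/q_t$ and $\xi_t=(-X_t^\top m_t,\ X_t)$. With $e_0$ the zeroth basis vector, define

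$$a_t=u_te_0+\xi_t,\qquad a_t'=e_0-\rho_t\xi_t,\qquad G_t=\tfrac12Y_t\,\big(a_ta_t'^\top+a_t'a_t^\top\big).$$

Off $Q_t$, set $G_t=0$. In every round, define the bonus

$$B_t=\begin{pmatrix}\|m_t\|_2^2&-m_t^\top\\-m_t&I\end{pmatrix}.$$

**Lemma 1.** *For every realization of the data,*

$$\langle G_t,M_t\rangle=0,\qquad\langle B_t,M_t\rangle=\operatorname{tr}V_t,\qquad\langle B_t,M^*\rangle=\|m_t-v^*\|_2^2 .$$

*On $Q_t$,*

$$\langle G_t,M^*\rangle=Y_t\,\frac{X_t^\top\beta}{r}\,\big(1-\rho_tX_t^\top(v^*-m_t)\big).$$

*Proof.* We have $e_0^\top M_te_0=1$, $e_0^\top M_t\xi_t=0$ and $\xi_t^\top M_t\xi_t=q_t$. Hence $a_t^\top M_ta_t'=u_t-\rho_tq_t=0$. Next, $\xi_t^\top(1,v^*)=X_t^\top(v^*-m_t)$, and adding $u_t$ gives $X_t^\top\beta/r$. The identities for $B_t$ follow by expansion. □

Without its last factor, $\langle G_t,M^*\rangle$ is the usual perceptron gain, which has nonnegative mean at the truth. The perceptron's difficulty is that its own iterate also earns a gain, which can swamp the signal when $|\tau|$ is uneven. Narrowing the sampling band reduces that gain, but the margin condition allows $\tau$ to be tiny on a narrow band.

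The extra factor cancels the learner's gain exactly. At the truth, it lies in $[1/2,3/2]$ with high probability, so the signal is preserved.

### 3.2. Description of Algorithm

A trial lasts $n=\lceil\nu/r\rceil$ rounds and uses

$$\Delta=L^4\sqrt{D\nu},\qquad\lambda=200\Delta/n,\qquad H_t=G_t+\lambda B_t .$$

Numbering rounds from the start of the trial, we follow the regularized leader:

$$M_t=\arg\max_{M\in\mathcal K}\Big\{\eta\sum_{i<t}\langle H_i,M\rangle-\Psi(M)\Big\}.\tag{1}$$

**Sparse case ($s^2\le d$).** Take $\Psi(M)=\frac12\|M\|_p^2$, where $p$ is conjugate to $p'=2\log(d+1)$, and $\eta=\sqrt{D/\nu}/L^3$.

**Dense case ($s^2>d$).** Take $\Psi(M)=\operatorname{tr}(\tilde M\log\tilde M-\tilde M)$, where $\tilde M=M+I/(d+1)$, and $\eta=1/(L^2\sqrt{D\nu})$.

> **Algorithm 1. Boundary Bandit**
>
> Start with $w^\circ=0$, $r=2b$ and $\nu=DL^{12}$. Repeat until $T$ rounds have been played:
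>
> 1. For $t=1,\dots,n$, compute $M_t$ from (1) and observe $X_t$. If $Q_t$ holds, experiment. Otherwise play $\operatorname{sign}(X_t^\top w_t)$.
> 2. If $\frac1n\sum_t\operatorname{tr}V_t\le\frac1{20}$, *accept*: replace $w^\circ$ by the nearest $s$-sparse vector to $\frac1n\sum_tw_t$, and halve $r$.
> 3. Otherwise, double $\nu$.

Ties are broken arbitrarily. If $\mathcal K$ is ever empty, the policy plays arbitrarily from then on.

## 4. Regret Analysis

### 4.1. Assumptions

**Assumption 1 (linear boundary).** There is an $s$-sparse $\beta$ with $\tau(X)X^\top\beta\ge0$ almost surely. For a known vector $g$ and a known $b\ge1$, we have $g^\top\beta=1$ and $\|\beta\|_2\le b$.

**Assumption 2 (margin condition).** For some $\alpha,C_0>0$ and all $u>0$, $\Pr[|\tau(X)|\le u]\le C_0u^\alpha$.

The next assumption takes the place of the compatibility condition. Without a reward model we cannot extrapolate from distant patients, so the covariates must be diverse near the boundary.

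**Assumption 3 (covariates).** There is a known $\kappa\in(0,1]$ such that, for every $w$ with $g^\top w=1$ and $\|w\|_2\le5b$:

- (a) $\Pr[|X^\top v|>u]\le2e^{-\kappa u}$ for all unit $v$ and all $u>0$;
- (b) $\Pr[|X^\top w|\le h]\le h/\kappa$ for all $h>0$;
- (c) $\Pr[|X^\top w|\le h,\ |X^\top v|\ge\kappa]\ge\kappa h$ for all unit $v\perp g$ and all $0<h\le\kappa$.

Lemma 3 verifies this assumption for two families. The first is isotropic log-concave distributions. The second has one continuous covariate, such as a risk score, with a personalized threshold. The other covariates may then be discrete and may include an intercept.

**Assumption 4 (effect near the boundary).** For some $\gamma\in[0,1/\alpha]$ and $C_1>0$, $|\tau(x)|\le C_1|x^\top\beta|^\gamma$.

Assumption 4 always holds with $\gamma=0$ and $C_1=1$. A linear effect satisfies the inequality with $\gamma=1$. The algorithm does not use $\alpha,\gamma,C_0$ or $C_1$.

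### 4.2. Main Results

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $\delta=1/T$ runs in polynomial time and satisfies*

$$\mathrm{Err}_T\le C\,L^{14}\,T\Big(\frac DT\Big)^{\frac{\alpha}{2+\alpha}}+2 .$$

*If Assumption 4 also holds, then*

$$R_T\le C\,C_1L^{14(1+\gamma)}\,T\Big(\frac DT\Big)^{\frac{(1+\gamma)\alpha}{2+\alpha}}+2 .$$

*The constant $C$ depends only on $\alpha$, $C_0$ and $\kappa$.*

For the lower bounds, call an instance *Gaussian* if $X\sim N(0,I_d)$ and $y(\pm1)=(1\pm Y)/2$ for a label $Y\in\{-1,1\}$. Exactly one arm is then successful for each patient, and either arm reveals $Y$. Let $D_0=s\log(ed/s)$.

**Theorem 2.** *Let $\alpha>0$, $d\ge3$, $2\le s\le d$ and $T\ge D_0$. For every policy there is a Gaussian instance satisfying Assumptions 1–4 with $\gamma=1/\alpha$, on which*

$$\mathrm{Err}_T\ge c\,T\Big(\frac{D_0}T\Big)^{\frac\alpha{2+\alpha}},\qquad R_T\ge c\,T\Big(\frac{D_0}T\Big)^{\frac{1+\alpha}{2+\alpha}} .$$

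*The constants $c,b,\kappa,C_0,C_1$ depend only on $\alpha$.*

For $\gamma<1/\alpha$ we match the exponent in a restricted model of computation (Feldman et al. 2017). A *statistical-query policy* chooses its $T$ decision rules using adaptive queries to an oracle, in place of samples. A query is a function $\varphi(x,y)\in[0,1]$. The oracle may return any number within $\max\{1/T,\sqrt{\mu(1-\mu)/T}\}$ of $\mu=\mathbb E\varphi(X,Y)$. This is the accuracy that $T$ samples provide.

**Theorem 3.** *Fix $\alpha,\zeta>0$ and $\gamma\in[0,1/\alpha]$. Let $T$ be sufficiently large and $T^\zeta\le s\le d$. For every statistical-query policy making at most $\exp(s^{1/3})$ queries, there are a Gaussian instance satisfying Assumptions 1–4 and a valid oracle for which*

$$R_T\ge c\,T^{\,1-\frac{(1+\gamma)\alpha}{2+\alpha}} .$$

*All constants depend only on $\alpha,\gamma,\zeta$.*

On Gaussian instances, exhaustive empirical risk minimization has regret $\tilde O(s^{(1+\alpha)/(2+\alpha)}T^{1/(2+\alpha)})$ (Massart and Nédélec 2006). For $\gamma=0$, the statistical-query exponent is therefore twice the statistical one. This is evidence of a computational barrier, but it is not a hardness proof for all polynomial-time policies.

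**Corollary 1 (halfspaces with Tsybakov noise).** *Let $X$ be isotropic log-concave, $Y\in\{-1,1\}$ and $\tau(x)=\mathbb E[Y\mid X=x]$. Suppose that $\tau(X)X^\top\beta\ge0$ for an $s$-sparse unit vector $\beta$, and that Assumption 2 holds with fixed, known $\alpha,C_0$. No vector $g$ is given. For $\varepsilon\le1/6$, a polynomial-time algorithm finds $\hat\beta$ with $\|\hat\beta-\beta\|_2\le\varepsilon$, with probability $1-\delta$, using*

$$\tilde O\big(D\,\varepsilon^{-(2+\alpha)/\alpha}\big)\ \text{samples, of which}\ \ \tilde O\big(D\,\varepsilon^{-2/\alpha}\big)\ \text{are labeled}.$$

*For $s=d$, $\delta<1/4$ and $C_0$ large enough, both counts are minimax optimal up to logarithms among algorithms that draw polynomially many samples.*

### 4.3. Key Steps in the Proof of Theorem 1

Call a trial *well-posed* if $w^\circ$ is $s$-sparse, $\|\beta-w^\circ\|_2\le0.95r$, $r\le2b$ and $\nu\ge DL^{12}$. Write $\mathbb E_t$ and $\Pr_t$ for conditioning on everything before round $t$.

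**4.3.1. An Oracle Inequality with an Observable Bound.** Define the signal in round $t$ by

$$\Gamma_t=\frac1{2r}\,\mathbb E_t\Big[|\tau(X_t)|\,|X_t^\top\beta|\ \mathbf 1_{Q_t}\,\mathbf 1\{|X_t^\top v^*|\le L\}\Big]\ge0 .$$

**Proposition 1.** *Under Assumptions 1 and 3, consider a well-posed trial with $n\le T$. With probability at least $1-\delta/T$ given the past, it makes at most $4\nu L^2$ experiments and*

$$\frac1n\sum_{t=1}^n\Big(\|m_t-v^*\|_2^2+\frac{\Gamma_t}\lambda\Big)\le\frac1n\sum_{t=1}^n\operatorname{tr}V_t+\frac1{200}.\tag{2}$$

The right side is observable, and the margin condition is not used. This is why the algorithm can adapt to $\alpha$.

**4.3.2. Uncertainty Produces Signal.** When $\operatorname{tr}V_t$ is large, $Q_t$ has probability at least of order $r/L$. The margin condition then makes $\Gamma_t$ large, and (2) limits how often this can happen.

**Proposition 2.** *Suppose that Assumption 2 also holds. There is $C_2\ge1$, depending only on $\alpha,C_0,\kappa$, such that on the event of Proposition 1:*

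- *(a) the next trial is well-posed;*
- *(b) the trial is accepted if $\nu\ge\nu^*(r):=C_2DL^{12}(L/r)^{2/\alpha}$.*

**4.3.3. Bounds on the Cumulative Error and Regret.** Proposition 2 implies that the radius at time $t$ is $\tilde O((D/t)^{\alpha/(2+\alpha)})$. Apart from rare tail events, an incorrect decision requires $|X_t^\top\beta|\le3rL$. Summing over $t$ gives Theorem 1.

## 5. Conclusions and Future Work

For two arms, regular covariates and a margin condition, a linear decision boundary can be learned online in polynomial time with the minimax exponent, without modeling the rewards.

Several questions remain. First, the sparse bound involves $s^2$ where the lower bound has $s$. The loss comes from the semidefinite relaxation, and we do not know whether polynomial-time algorithms can avoid it. Second, we have not optimized the logarithmic factors, and each round solves a convex program over matrices. We report no experiments, and a practical version would need a cheaper update. Third, we have not treated more than two arms, which the three dose levels of the warfarin study would require.

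## Appendix. Proofs of the Main Results

### A. Analysis of One Trial

Fix a well-posed trial with $n\le T$ and condition on its past. Since $c_0$ is large, we have

$$L\ge\max\{10^3,\ 2b,\ 1/\kappa,\ 3\log(d+1)+4\},\qquad e^{-L}\le e^{-\kappa L}\le(\delta/dT)^{10}.$$

From $r\le L$ and $\nu\ge DL^{12}$ we obtain

$$\nu\le nr\le2\nu,\qquad\lambda\le200L^4r\sqrt{D/\nu}\le200r/L^2\le1,\qquad n\lambda^2\le\nu.\tag{3}$$

Each $w_t$ satisfies $g^\top w_t=1$ and $\|w_t-\beta\|_2\le2r$. Hence $\|w_t\|_2\le5b$, and Assumption 3 applies to $w_t$.

On $Q_t$ we have $(X_t^\top m_t)^2+q_t=X_t^\top S_tX_t\le L^2$. Therefore

$$|X_t^\top m_t|\le L,\quad|u_t|\le\frac L4,\quad|\rho_t|\le\frac1{4L},\quad\|a_t\|_\infty\le\frac{5L}4,\quad\|a_t'\|_\infty\le\frac54.\tag{4}$$

In particular, $Q_t$ implies $|X_t^\top w_t|\le rL/4$. Assumption 3(b) then gives

$$\Pr\nolimits_t[Q_t]\le rL^2.\tag{5}$$

#### A.1. Online linear optimization

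The next lemma is the standard analysis of the regularized leader (Shalev-Shwartz 2012; Tsuda et al. 2005 for matrices). Let $N$ be the number of experiments in the trial.

**Lemma 2.** *If $N\le4\nu L^2$, then $\sum_t\langle H_t,M^*-M_t\rangle\le\Delta/2$.*

*Proof.* Let $D_\Psi$ be the Bregman divergence of $\Psi$, and define

$$\Phi_t=\max_{M\in\mathcal K}\Big\{\eta\sum_{i\le t}\langle H_i,M\rangle-\Psi(M)\Big\},\qquad\sigma_t=\sup_{M\in\mathcal K}\big\{\eta\langle H_t,M-M_t\rangle-D_\Psi(M,M_t)\big\}.$$

By first-order optimality, the objective in (1) at any $M\in\mathcal K$ is at most $\Phi_{t-1}-D_\Psi(M,M_t)$. Thus $\Phi_t\le\Phi_{t-1}+\eta\langle H_t,M_t\rangle+\sigma_t$. Summing and using $M^*\in\mathcal K$,

$$\sum_t\langle H_t,M^*-M_t\rangle\le\frac1\eta\Big(\max_{\mathcal K}\Psi-\min_{\mathcal K}\Psi+\sum_t\sigma_t\Big).\tag{6}$$

*Sparse case.* On $\mathcal K$ we have $0\le\Psi\le18D$. The function $\Psi$ is $(p-1)$-strongly convex in $\|\cdot\|_p$. Also $1/(p-1)=p'-1\le L$ and $\|H\|_{p'}\le e\|H\|_\infty$. Hence $\sigma_t\le4L\eta^2\|H_t\|_\infty^2$.

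By (4), $\|G_t\|_\infty\le2L\,\mathbf 1_{Q_t}$, and $\|B_t\|_\infty\le1$. So

$$\sum_t\|H_t\|_\infty^2\le8L^2N+2n\lambda^2\le34\nu L^4 .$$

The right side of (6) is at most $(18L^3+136L^2)\sqrt{D\nu}\le\Delta/2$.

*Dense case.* The eigenvalues of $\tilde M$ are at least $1/(d+1)$ and sum to at most $3$. The range of $\Psi$ on $\mathcal K$ is therefore at most $3\log(d+1)+4\le L$.

By (4), $\|a_t\|_2^2\le4dL^2$ and $\|a_t'\|_2^2\le4d$. Since $\|B_t\|_{\rm op}\le2$, we get $\eta\|H_t\|_{\rm op}\le\eta(4dL+2)\le1$. Take the supremum defining $\sigma_t$ over all positive definite $\tilde M$. The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\sigma_t\le\operatorname{tr}e^{\log\tilde M_t+\eta H_t}-\operatorname{tr}\tilde M_t-\eta\langle H_t,\tilde M_t\rangle\le\eta^2\langle\tilde M_t,H_t^2\rangle .$$

On $Q_t$ we have

$$G_t^2\preceq\tfrac12\big(\|a_t'\|_2^2\,a_ta_t^\top+\|a_t\|_2^2\,a_t'a_t'^\top\big),$$

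$$a_t^\top\tilde M_ta_t\le u_t^2+q_t+\|a_t\|_\infty^2\le4L^2,\qquad a_t'^\top\tilde M_ta_t'\le1+\rho_t^2q_t+\|a_t'\|_\infty^2\le4 .$$

Thus $\langle\tilde M_t,G_t^2\rangle\le16dL^2\,\mathbf 1_{Q_t}$. Using $H_t^2\preceq2G_t^2+2\lambda^2B_t^2$,

$$\sum_t\langle\tilde M_t,H_t^2\rangle\le32dL^2N+24n\lambda^2\le152\,d\nu L^4 .$$

The right side of (6) is at most $(L^3+152L^2)\sqrt{D\nu}\le\Delta/2$. □

#### A.2. Proof of Proposition 1

By (3) and (5), the conditional probabilities of the events $Q_t$ sum to at most $2\nu L^2$. The Chernoff bound for adapted indicators gives $N\le4\nu L^2$, except with probability $e^{-L}$.

Define

$$U_t=\langle G_t,M^*\rangle\,\mathbf 1\{|X_t^\top v^*|\le L\}.$$

By Assumption 3(a), all $n$ indicators equal one, except with probability $2Te^{-\kappa L}$.

When $Q_t$ holds and the indicator equals one, (4) gives $|\rho_tX_t^\top(v^*-m_t)|\le1/2$ and $|X_t^\top\beta|/r\le9L/4$. The last factor in Lemma 1 then lies in $[1/2,3/2]$, and it depends only on $X_t$ and the past. Assumption 1 therefore gives

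$$\mathbb E_tU_t\ge\Gamma_t,\qquad|U_t|\le4L\,\mathbf 1_{Q_t},\qquad\sum_t\mathbb E_tU_t^2\le32L^4\nu .$$

By Freedman's inequality, $\sum_tU_t\ge\sum_t\Gamma_t-\Delta/2$, except with probability

$$\exp\Big(-\frac{\Delta^2/8}{32L^4\nu+4L\Delta/3}\Big)\le e^{-L}.$$

The three failure probabilities sum to at most $\delta/T$. Outside these events, Lemmas 1 and 2 yield

$$\sum_t\Gamma_t-\frac\Delta2+\lambda\sum_t\|m_t-v^*\|_2^2\ \le\ \sum_t\langle H_t,M^*\rangle\ \le\ \lambda\sum_t\operatorname{tr}V_t+\frac\Delta2 .$$

Dividing by $\lambda n=200\Delta$ proves (2). □

#### A.3. Proof of Proposition 2

(a) A rejected trial only doubles $\nu$. Suppose the trial is accepted. By (2) and convexity, $\bar w=\frac1n\sum_tw_t$ satisfies $\|\bar w-\beta\|_2\le\sqrt{0.055}\,r$. Since $\beta$ is $s$-sparse, the new center is at least as close to $\bar w$ as $\beta$ is. It therefore lies within $2\sqrt{0.055}\,r\le0.95(r/2)$ of $\beta$.

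(b) Consider a round with $\operatorname{tr}V_t\ge1/40$, and condition on its past. Write $V_t=\operatorname{tr}(V_t)\sum_j\theta_jv_jv_j^\top$, where the $v_j$ are orthonormal and the $\theta_j>0$ sum to one. Each $v_j$ is orthogonal to $g$, because $V_tg=0$. Put

$$\phi(x)=\sum_j\theta_j\mathbf 1\{|x^\top v_j|\ge\kappa\},\qquad h=\frac{\kappa^4r}{320L}\le\kappa,\qquad\pi=\frac{\kappa h}2 .$$

Assumption 3(c) gives $\mathbb E_t[\phi(X_t)\mathbf 1\{|X_t^\top w_t|\le h\}]\ge\kappa h$. By Assumption 3(b), the part of this expectation where $\phi<\kappa^2/2$ is at most $\kappa h/2$. Since $\phi\le1$, the event

$$E=\{|X_t^\top w_t|\le h,\ \phi(X_t)\ge\kappa^2/2\}$$

has probability at least $\pi$. On $E$ we have $q_t\ge\kappa^2\phi(X_t)\operatorname{tr}V_t\ge\kappa^4/80$, and so $|u_t|\le h/r\le q_t/(4L)$.

We remove three events from $E$, each of probability at most $\pi/4$.

1. The event that $\|X_t\|_\infty>L$, or $X_t^\top S_tX_t>L^2$, or $|X_t^\top v^*|>L$. Apply Assumption 3(a) to the coordinate vectors, the eigenvectors of $S_t$, and $v^*$. The probability is at most $(4d+2)e^{-\kappa L}\le1/(4T)$. This suffices, since $r\ge\nu/n\ge L^{12}/T$ implies $\pi\ge1/T$.
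2. The event $|X_t^\top\beta|\le\kappa\pi/4$, by Assumption 3(b).
3. The event $|\tau(X_t)|\le(\pi/(4C_0))^{1/\alpha}$, by Assumption 2.

What remains has probability at least $\pi/4$ and is contained in $Q_t\cap\{|X_t^\top v^*|\le L\}$. Hence

$$\Gamma_t\ge\frac{\kappa\pi^2}{32r}\Big(\frac\pi{4C_0}\Big)^{1/\alpha}=c\,\frac r{L^2}\Big(\frac rL\Big)^{1/\alpha},$$

where $c$ depends only on $\alpha,C_0,\kappa$. By (3), this is at least $80\lambda$ when $\nu\ge\nu^*(r)$ and $C_2$ is large enough.

Let $f$ be the fraction of rounds with $\operatorname{tr}V_t\ge1/40$. Since $\operatorname{tr}V_t\le1$ always, (2) gives $80f\le1.005$. Thus $\frac1n\sum_t\operatorname{tr}V_t\le\frac1{40}+f\le\frac1{20}$, and the trial is accepted. □

### B. Bounding the Regret

#### B.1. Proof of Theorem 1

*The radius.* The first trial is well-posed. By induction and a union bound, with probability at least $1-\delta$ every completed trial is well-posed and satisfies the conclusions of Propositions 1 and 2.

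As long as this holds, $\nu\le2\nu^*(r)$. The inequality is true initially, $\nu$ is doubled only when $\nu<\nu^*(r)$, and halving $r$ increases $\nu^*(r)$.

Each trial doubles $\nu/r$, whether or not it is accepted. If the global time $t$ falls in a trial of length $n$, then $t\le3n\le6\nu/r\le12\nu^*(r)/r$. Solving for $r$,

$$r\le CL^{12}(D/t)^{\alpha/(2+\alpha)}.\tag{7}$$

*Errors and regret.* Fix $t$, and condition on a past in which no completed trial has failed. An incorrect decision requires either $Q_t$ or a sign disagreement between $X_t^\top w_t$ and $X_t^\top\beta$. In both cases,

$$|X_t^\top\beta|\le rL/4+|X_t^\top(w_t-\beta)|.$$

Since $\|w_t-\beta\|_2\le2r$, the right side is at most $3rL$, except with probability $2e^{-\kappa L}\le1/T$.

By Assumption 3(b), the probability of an incorrect decision is at most $3rL^2+1/T$. Under Assumption 4, the expected regret of the round is at most $C_1(3rL^2)^{1+\gamma}+1/T$. Insert (7) and sum over $t$, noting that $(1+\gamma)\alpha/(2+\alpha)\le(1+\alpha)/(2+\alpha)<1$. Failed trials add at most $T\delta=1$. This proves both bounds.

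*Running time.* Problem (1) maximizes a strongly concave function over a bounded convex set with an efficient separation oracle. In a well-posed trial, $M^*$ satisfies the trace and $\ell_1$ constraints with constant slack. Adding a small multiple of the projector onto $g^\perp$ to its lower block shows that $\mathcal K$ contains a ball of inverse-polynomial radius in the affine space $\{M_{00}=1,\ M\bar g=0\}$.

The ellipsoid method therefore finds a feasible point within any inverse-polynomial distance of the maximizer, in polynomial time. If it fails within this time, we treat $\mathcal K$ as empty. Lemma 1 holds exactly at every feasible point. Using such approximate maximizers adds at most $1$ to the bounds in the proof of Lemma 2, which is within their slack. □

#### B.2. Covariate distributions

**Lemma 3.** *Assumption 3 holds in each of the following cases.*

*(i) $X$ is isotropic log-concave and $\|g\|_2\le1$. One may take $\kappa=c/b$ for an absolute constant $c$.*

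*(ii) $X=(X_1,X')$ has uniformly subexponential one-dimensional marginals, $g=e_1$, and $\mathbb E[X'X'^\top]\succeq cI$. The density of $X_1$ given $X'$ is uniformly bounded above. It is also uniformly bounded below on $[-R,R]$, for a sufficiently large $R$ depending on $b$, $c$ and the tail constant. Here $\kappa$ depends only on these constants.*

*Proof.* (i) We use the following facts from Lovász and Vempala (2007). Marginals of $X$ are isotropic log-concave. One-dimensional marginals have density at most $1$ and tails at most $e^{1-u}$. Two-dimensional marginals have density bounded below by an absolute constant on the disk of radius $1/9$. Since $\|w\|_2\ge1$, parts (a) and (b) follow.

For (c), write $v=aw+v_\perp$ with $v_\perp\perp w$. From $g^\top v=0$ we get $|a|\le\|v_\perp\|_2\le1$, and hence $\|v_\perp\|_2\ge1/(6b)$. For $h\le1/(240b)$, the event

$$|X^\top w|\le h,\qquad X^\top v_\perp/\|v_\perp\|_2\in[1/20,1/10]$$

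has probability at least $ch/b$. On this event, $|X^\top v|\ge1/(120b)-h\ge1/(240b)$.

(ii) Parts (a) and (b) are immediate. Write $w=(1,w')$. For unit $v\perp e_1$, the Paley–Zygmund inequality gives $\Pr[|X^\top v|\ge c']\ge c'$ for some $c'>0$. Choose $R$ so that $\Pr[|X'^\top w'|>R-1]\le c'/2$. Both events depend only on $X'$, so conditioning on $X'$ proves (c). □

#### B.3. Proof of the upper bounds in Corollary 1

By Assumption 2 and the density bound above,

$$\mathbb E[YX^\top\beta]=\mathbb E\big[|\tau(X)|\,|X^\top\beta|\big]\ge c_*:=(4C_0)^{-1/\alpha}/16 .$$

Isotropy gives $\|\mathbb E[YX]\|_2\le1$. By Bernstein's inequality, $O(s\log(d/\delta))$ labeled samples estimate $\mathbb E[YX]$ within $c_*/(4\sqrt s)$ in $\ell_\infty$, with probability $1-\delta/2$.

Let $g$ be any vector in the Euclidean unit ball within that $\ell_\infty$ distance of the estimate. Then $c_*/2\le g^\top\beta\le1$. So $\beta'=\beta/(g^\top\beta)$ satisfies Assumption 1 with $b=2/c_*$, and Lemma 3(i) gives Assumption 3.

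Run Algorithm 1 on fresh samples with confidence $\delta/2$. Request the label $Y_t$ only when $Q_t$ holds. Take $T$ to be a sufficiently large power of $d/(\varepsilon\delta)$, and stop once $r\le\varepsilon/2$. By (7), this takes $\tilde O(D\varepsilon^{-(2+\alpha)/\alpha})$ samples. There are $O(\log T)$ trials, and each uses at most $8L^2\nu^*(\varepsilon/2)$ labels.

Output $\hat\beta=w^\circ/\|w^\circ\|_2$. Since $\|\beta'\|_2\ge1$, we have $\|\hat\beta-\beta\|_2\le2\|w^\circ-\beta'\|_2\le\varepsilon$. □

### C. Lower Bounds

Write $x=(x_1,x')$. For a unit vector $v$ with at most $s-1$ nonzero entries and $0<r\le1$, put $\beta_v=(1,rv)$ and $z=x'^\top v$. Define

$$\omega_v(x)=\tfrac12\operatorname{sign}(x^\top\beta_v)\min\{1,\ |x_1|,\ 2|x^\top\beta_v|\}^{1/\alpha},\qquad\omega_0(x)=\tfrac12\operatorname{sign}(x_1)\min\{1,|x_1|\}^{1/\alpha}.$$

The Gaussian instance with effect $\omega_v$ satisfies Assumption 1 with $g=e_1$ and $b=2$. Assumption 2 holds because $X_1$ and $X^\top\beta_v$ have densities at most $1$. Assumption 3 follows from Lemma 3. Assumption 4 holds for every $\gamma\le1/\alpha$, with $C_1=2^{1/\alpha}$.

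The functions $\omega_v$ and $\omega_0$ agree when $|x_1|\ge2r|z|$, and both are bounded by $|x_1|^{1/\alpha}/2$. With $Z\sim N(0,1)$, it follows that

$$|\omega_v-\omega_0|\le(2r|z|)^{1/\alpha},\qquad\mathbb E(\omega_v-\omega_0)^2\le\mathbb E(2r|Z|)^{1+2/\alpha}=C_\alpha r^{1+2/\alpha}.\tag{8}$$

#### C.1. Proof of Theorem 2 and of optimality in Corollary 1

By the Varshamov–Gilbert bound, there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors in $\mathbb R^{d-1}$ with pairwise distances at least $1/2$, with $|\mathcal V|\ge4$ and $\log|\mathcal V|\ge cD_0$.

Given $x$, the Kullback–Leibler divergence of the label law under $\omega_v$ from that under $\omega_0$ is at most $\frac43(\omega_v-\omega_0)^2$. Choose $r^{1+2/\alpha}=c'D_0/T$ with $c'$ small. By (8), the mutual information between a uniform $v\in\mathcal V$ and $T$ labeled samples is at most $\frac14\log|\mathcal V|$. By Fano's inequality, every estimator of $v$ errs with probability at least $1/4$.

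For a possibly randomized decision rule $A$, let

$$\ell_v(A)=\Pr\big[A(X)\,\omega_v(X)\le-r^{1/\alpha}/2\big].$$

For distinct $v,v'\in\mathcal V$, consider the event $\{X_1\in[r,2r],\ X'^\top v\ge0,\ X'^\top v'\le-3\}$. It has probability at least $c''r$, since $v^\top v'\le7/8$. On it, $\omega_v\ge r^{1/\alpha}/2$ and $\omega_{v'}\le-r^{1/\alpha}/2$. Hence $\ell_v(A)+\ell_{v'}(A)\ge c''r$.

A rule with $\ell_v(A)<c''r/2$ therefore identifies $v$. Consequently, the rule used in each round has expected loss at least $c''r/8$, on average over $v$. Summing over rounds, some $v$ has

$$\mathrm{Err}_T\ge c''Tr/8,\qquad R_T\ge c''Tr^{1+1/\alpha}/16 .$$

This proves Theorem 2.

For Corollary 1, take $r=6\varepsilon$. The normalized vectors $\beta_v/\|\beta_v\|_2$ are then more than $2\varepsilon$ apart. By (8), $n$ samples carry information at most $Cn\varepsilon^{1+2/\alpha}$. Any $N$ adaptively chosen labels from a pool of $n\ge2$ samples carry information at most

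$$\tfrac43N\,\mathbb E\max_{i\le n}(2r|Z_i|)^{2/\alpha}\le CN\big(\varepsilon\sqrt{\log n}\big)^{2/\alpha}.$$

Fano's inequality requires both quantities to be at least $cD_0$. □

#### C.2. Proof of Theorem 3

*Construction.* Let $k=\lceil16/\zeta\rceil$ and $\psi(t)=\frac12\operatorname{sign}(t)\min\{1,|t|\}^\gamma$. For $u\ge2$, let $P_u$ be the polynomial of degree at most $k$ for which

$$\chi_u(z)=\psi(u+z)+P_u(z)\mathbf 1\{|z|\le1\}$$

satisfies $\mathbb E[(\chi_u(Z)-\frac12)Z^j]=0$ for $j=0,\dots,k$.

These conditions form a linear system for $P_u$. Its matrix is the Gaussian-weighted Gram matrix of the monomials on $[-1,1]$, which is invertible and does not depend on $u$. Its right side tends to zero as $u\to\infty$. Fix $u_0\ge2$ such that $\sup_{|z|\le1}|P_u(z)|\le1/4$ for all $u\ge u_0$.

Take $r=c'T^{-\alpha/(2+\alpha)}$ with $c'$ small, and let $\mathcal B=\{u_0r\le x_1\le2u_0r\}$. On $\mathcal B$, define

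$$\tau_v(x)=r^\gamma\chi_{x_1/r}(z),\qquad\tau_0(x)=r^\gamma/2 .$$

Off $\mathcal B$, put $\tau_v=\omega_v$ and $\tau_0=\omega_0$.

On $\mathcal B$, the function $\tau_v$ has the sign of $x^\top\beta_v$. Its magnitude is between $\frac14$ and $\frac34$ times $\min\{r,|x^\top\beta_v|\}^\gamma$. This gives Assumption 4. It also gives $|\tau_v|\ge\frac14\min\{x_1/(2u_0),|x^\top\beta_v|\}^{1/\alpha}$ on $\mathcal B$, so Assumption 2 holds. Assumptions 1 and 3 hold as before.

*Few directions are visible to any one test.* A random choice yields a set $\mathcal V$ of $e^{c\sqrt s}$ unit vectors in $\mathbb R^{s-1}$ with $|v^\top v'|\le s^{-1/4}$ for $v\ne v'$. Put $f_v=(\tau_v-\tau_0)\mathbf 1_{\mathcal B}$, so that $|f_v|\le1$. Given $x_1$, the Hermite coefficients of $f_v$ in $z$ vanish through degree $k$. Hence

$$|\mathbb E[f_vf_{v'}]|\le|v^\top v'|^{k+1}\le T^{-4}.$$

Suppose $|h|\le1$ and that $J\ge1$ directions have $|\mathbb E[f_vh]|>2T^{-2}$. Summing them with appropriate signs and applying the Cauchy–Schwarz inequality gives $4J^2T^{-4}<J+J^2T^{-4}$. So $J\le T^4$. Call these directions *exceptional* for $h$.

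*The oracle.* For a query $\varphi$, let $h(x)=(\varphi(x,1)-\varphi(x,-1))/2$. Let $\mu_v$ and $\mu_0$ be its means under $\tau_v$ and $\tau_0$. Then

$$\mu_v-\mu_0=\mathbb E[f_vh]+\mathbb E[(\omega_v-\omega_0)h\,\mathbf 1_{\mathcal B^c}].$$

Since $|\tau_v|\le3/4$, we have $\mu_v(1-\mu_v)\ge\operatorname{Var}_v(\varphi)\ge\frac7{16}\mathbb Eh^2$. By (8), the second term is at most $\frac12\sqrt{\mu_v(1-\mu_v)/T}$ in absolute value when $c'$ is small. The first is at most $1/(2T)$ unless $v$ is exceptional. Thus $\mu_0$ is a valid answer for every non-exceptional $v$. Let the oracle return $\mu_0$ whenever this is valid, and $\mu_v$ otherwise.

*The regret.* Fix the policy's random seed and run it on the answers $\mu_0$. This determines its queries and its rules $h_1,\dots,h_T$, where $h_t(x)\in[-1,1]$ is the expected arm at $x$. At most $(e^{s^{1/3}}+T)T^4\le|\mathcal V|/2$ directions are exceptional for any of these queries or rules.

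For every other $v$, the policy does use these rules. Moment matching with $j=0$ gives $\mathbb E[\tau_0h_t\mathbf 1_{\mathcal B}]\le\mathbb E[\tau_0\mathbf 1_{\mathcal B}]=\mathbb E[\tau_v\mathbf 1_{\mathcal B}]$. The regret in round $t$ is therefore at least

$$\tfrac12\mathbb E\big[(|\tau_v|-\tau_vh_t)\mathbf 1_{\mathcal B}\big]\ \ge\ \tfrac12\mathbb E\big[(|\tau_v|-\tau_v)\mathbf 1_{\mathcal B}\big]-T^{-2}\ \ge\ \tfrac12r^\gamma\Pr[\mathcal B]\Pr[Z\le-2u_0-1]-T^{-2}.$$

For large $T$ this is at least $cr^{1+\gamma}$. Summing over rounds and averaging over the seed and over $v$ gives an instance with $R_T\ge cTr^{1+\gamma}/2$. □
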